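\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,physics}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{dfn}{Definition}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathbb F_2}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Learning shallow-circuit states on expanders\\ and on almost every all-to-all architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give polynomial time algorithms that learn a constant depth preparation circuit from copies of $\ket\psi=U\ket{0^n}$, where $U$ is a constant depth circuit that need not live on a lattice. The first algorithm works on any product of a lattice with constantly many bounded degree graphs of large constant girth. It extends the lattice theorem of Landau and Liu to families of expanders, where the covering schemes behind that theorem do not exist. The second algorithm is told nothing about which qubits interact. It succeeds on all but an $O(1/n)$ fraction of all-to-all architectures, for every choice of gates. The main idea is to prepare overlapping regions of the state in separate registers and splice them together along short seams. Both algorithms also give efficient tests of circuit complexity.
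\end{abstract}

\section{Introduction}
Suppose we receive copies of a state that was prepared by a constant depth quantum circuit. Can we efficiently find a circuit that prepares it? Landau and Liu \cite{LL} showed that we can when the circuit acts on a known finite-dimensional lattice, and they asked which other interaction graphs can be handled. We show that the task remains efficient on expanders of large girth, and on almost every all-to-all architecture even when the architecture is hidden.

\begin{thm}[Main result, short form of Theorems~\ref{thm:known} and~\ref{thm:unknown}]\label{thm:main}
Let $\ket\psi=U\ket{0^n}$, where $U$ is an unknown circuit of constant depth $d$ with arbitrary two-qubit gates. In each case below, a $\mathrm{poly}(n)$ time algorithm measures copies of $\ket\psi$ and, with probability $0.99$, returns a constant depth circuit with $O(n)$ ancillas whose output is within trace distance $0.01$ of $\ket\psi$.
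\begin{enumerate}
\item[(a)] \textbf{Known graph.} $U$ acts on a given subgraph of a Cartesian product $\Z^k\times H_1\times\dots\times H_t$. Here $k,t,\Delta$ are constants, and each graph $H_j$ has degree at most $\Delta$ and girth at least a constant that depends only on $d,t,\Delta$. The algorithm uses $O(n^2\log n)$ copies.
\item[(b)] \textbf{Unknown graph.} The interaction graph of $U$ is not given, and its cycles of length at most $g(d)$, if there are any, are vertex-disjoint. Here $g(d)$ depends only on $d$.
\end{enumerate}
\end{thm}

The setting of \cite{LL} is the case $t=0$ of part (a), and there we obtain their output depth $(2k+1)d$. The case $t=1$ includes the Ramanujan graphs of \cite{LPS}. The case $t=2$ includes the Tanner graphs of hypergraph products \cite{TZ} of codes of large girth. The hypothesis of part (b) holds with probability $1-O(1/n)$ when every layer of $U$ pairs up the qubits at random (Corollary~\ref{cor:random}). The gates may be chosen adversarially after the pairings are drawn.

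\paragraph{Testing quantum circuit complexity.} As in \cite{LL}, a learner gives a test.

\begin{cor}[Short form of Theorem~\ref{thm:test}]
A polynomial time quantum algorithm distinguishes the states in either part of Theorem~\ref{thm:main} from states that are $0.01$-far from the output of every constant depth circuit with $O(n)$ ancillas.
\end{cor}

\paragraph{Learning on lattices.} Huang et al.\ \cite{HLB} introduced the method of local inversions and solved the problem in one and two dimensions. All finite dimensions were settled in \cite{LL}, with $\tilde O(n^4)$ copies, and independently by Kim, Kim and Ranard \cite{KKR}, who use $\tilde O(n^2)$ copies and also treat invertible states. Later work covers mixed states prepared by shallow channel circuits \cite{Hu} and random brickwork circuits of logarithmic depth \cite{AHS}. These theorems all concern a known lattice. The method of \cite{LL} applies more widely to graphs with a covering scheme, but expanders have none (Section~\ref{sec:vs}).

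\paragraph{All-to-all circuits.} Local marginals determine the state on any architecture \cite{RF,YW}, so the difficulty is computational. With queries to the unitary $U$, rather than copies of one output state, arbitrary constant depth architectures can be learned \cite{HLB}. Kordonowy and Watkins \cite{KW} properly learn random all-to-all circuits, assuming such queries, a known layout and random gates. Tensor network tomography works from copies on general graphs, at a cost exponential in width parameters such as the cutwidth \cite{CMS}, which is linear in $n$ on an expander. We know of no earlier polynomial time algorithm that works from copies and allows arbitrary gates at every constant depth, either on a family of expanders or on a typical all-to-all architecture.

\paragraph{Other related works.} Several ingredients are borrowed. Our repair process is the replacement process of \cite{LL}, modified to use a preparation circuit with ancillas in place of a local inversion. We measure errors with the parent Hamiltonian, as in \cite{YW}. Lifting a local quantum system to a space that is locally the same underlies the torus trick of Hastings \cite{Has}. Section~\ref{sec:unknown} uses iterated double covers, which are familiar from graph theory and coarse geometry \cite{BL,AGS}. Its strategy of handling all small cuts in a bounded number of batches resembles the treatment of quasi-trees in \cite{CPTT}.

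\paragraph{Discussion.} The improvement is in the hypotheses on the geometry. On lattices themselves, \cite{LL} needs a smaller constant fraction of ancillas and also covers polylogarithmic depth. Our constants are large. For $t=1$, girth $42d$ suffices and the output depth is $(2k+1)\Delta^{O(d)}$, but each further factor costs another exponential. In part (b) the constants are iterated exponentials in $d$, and the number of copies is $n^{O(2^d)}$. We do not settle the problem for \emph{every} all-to-all architecture. High-dimensional expanders, for example, remain open.

\section{Learning on lattices vs expanders}\label{sec:vs}
Write $\B(A,r)$ for the set of vertices within distance $r$ of $A$. The algorithm of \cite{LL} rebuilds the state one region at a time. Rebuilding a region makes its interior correct, but it can spoil earlier work near the boundary. To survive $\ell$ rounds, a region needs a margin of width about $2\ell d$.

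An $(\ell,c,d)$ \emph{covering scheme} provides such margins. It consists of $\ell$ families of sets $S$. Within a family, the sets $\B(S,d)$ are disjoint and have at most $c$ vertices each. Every ball of radius $(2\ell-1)d$ must lie inside one of the sets $S$. The next fact is a version of the familiar statement that expanders have infinite asymptotic dimension.

\begin{fact}
Suppose $|\B(X,1)|\ge(1+\gamma)|X|$ whenever $|X|\le n/2$, and $(1+\gamma)^{2d}\ge2$. Then no $(\ell,c,d)$ covering scheme has $c\le n/2$.
\end{fact}
\begin{proof}
For a set $S$ of the scheme let $I_S=\{x:\B(x,(2\ell-1)d)\subseteq S\}$. Then $\B(I_S,2\ell d)\subseteq\B(S,d)$, so $|\B(S,d)|\ge 2^\ell|I_S|$. The sets $I_S$ cover the graph. Summing over $S$ gives $\ell n\ge2^\ell n$, which is false.
\end{proof}

\paragraph{Our approach.} An expander has no room for the margins, so we keep them in ancillas. Every vertex gets a private copy of the state on a ball around it. To join two neighbors $u$ and $u'$, we keep the $u$ side of the first copy and the $u'$ side of the second. The result is wrong only near the edge $uu'$, and we repair it there.

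If the balls are trees, this seam is a single edge and stays far from the rim of the copies. Joining then uses up no margin, so we can afford as many rounds as the degree requires. In a product of graphs the seam is unbounded, but it involves one factor fewer and can be repaired by induction. For an unknown graph we cannot identify the true seams. We show that cutting along \emph{all} candidate seams, true or not, does no harm.

\section{Learning algorithm}\label{sec:alg}
\paragraph{Notations.} The circuit $U$ has depth $d\ge1$ and acts on a bounded degree graph $G$ with vertex set $V=[n]$. We write $\psi=\ketbra\psi$ and $\av O_\sigma=\Tr(O\sigma)$, and $\Phi^*$ is the adjoint of a channel $\Phi$. The letter $C$ denotes computable constants that depend only on the fixed parameters and may change from line to line. We treat linear algebra on matrices of constant size as exact.

In a \emph{circuit on $G$ with ancillas}, every qubit is located at a vertex, and gates couple qubits at equal or adjacent vertices. All qubits start in $\ket0$. One qubit at each vertex is the output, and the others are discarded. To reset a qubit, we abandon it and continue with a fresh one at the same location. Thus all circuits below are unitary.

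\subsection{Local tests}
For $x\in V$ define the \emph{test} $p_x=U\ketbra1_xU^\dagger$. It is supported on the lightcone $\Lambda_x\subseteq\B(x,d)$, and $|\Lambda_x|\le2^d$. The tests appear only in the analysis. They are commuting projectors with $\prod_x(1-p_x)=\psi$, so $1-\psi\le\sum_xp_x$. Therefore
\begin{equation}\label{eq:global}
\av{p_x}_\sigma\le\eta\ \text{ for all }x\quad\Longrightarrow\quad \tfrac12\|\sigma-\psi\|_1\le\sqrt{n\eta}.
\end{equation}
If $0\le O\le1$ and $P$ is a projector, then
\begin{equation}\label{eq:cs}
O\le 2POP+2(1-P),\qquad POP\le 2O+2(1-P).
\end{equation}
Both follow from $O^{1/2}v=O^{1/2}Pv+O^{1/2}(1-P)v$ and $\|a\pm b\|^2\le2\|a\|^2+2\|b\|^2$.

\begin{lem}\label{lem:pure}
Let $S\subseteq V$ and $P=\prod_{y\in\B(S,d)}(1-p_y)$.
\begin{enumerate}
\item[(i)] If $O$ acts on $S$ and an extra register $J$, then $POP=P\otimes\bar O$, where $\bar O=\bra\psi O\ket\psi$ acts on $J$.
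\item[(ii)] If $0\le O\le1$ acts on $S$ alone, then $O\le2\av O_\psi+2\sum_{y\in\B(S,d)}p_y$.
\end{enumerate}
\end{lem}
\begin{proof}
The operator $U^\dagger OU$ acts on $\B(S,d)$ and $J$, while $U^\dagger PU$ projects $\B(S,d)$ onto the all-zero state. This gives (i). Part (ii) follows from (i) and \eqref{eq:cs}.
\end{proof}

\begin{dfn}[Preparation]
A \emph{$(D,\eta)$-preparation} of $A\subseteq V$ is a circuit on $G$ with ancillas, of depth at most $D$, whose output satisfies $\av{p_x}\le\eta$ for every $x\in A$. We always take $D\ge d$.
\end{dfn}

\subsection{Repair process}
A preparation builds a region from nothing. We now turn it into a channel that rebuilds the region inside an existing state.

\begin{lem}[Repair]\label{lem:repair}
Let $K\subseteq V$ and let $W$ be a $(D,\eta)$-preparation of $\B(K,4D)$. From $W$ we can efficiently construct a channel $\Phi$ acting on the qubits $\B(K,3D)$ such that
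\begin{equation}\label{eq:repair}
\Phi^*(p_x)\le C\eta+2\sum_{y\in\B(x,4D)\setminus K}p_y\qquad\text{for all }x\in V.
\end{equation}
It is implemented on $G$ by $D$ layers that act on ancillas only, followed by $2D$ further layers.
\end{lem}
No test in $K$ appears on the right of \eqref{eq:repair}, so the input may fail those tests.

\begin{proof}
Identify the output qubits of $W$ with $V$, let $J$ be its other qubits, and let $\ket\omega=W\ket0$. The channel does the following.
\begin{enumerate}
\item Run $W$ on fresh qubits and keep only $J$, which is then in the state $\omega_J$.
\item Apply $W^\dagger$ to the input together with $J$.
\item Reset all qubits located in $\B(K,d+D)$.
\item Apply $W$ and discard $J$.
\end{enumerate}
Gates outside the forward lightcone of the reset qubits cancel between steps 2 and 4, and we omit them. So $\Phi$ acts within $\B(K,d+2D)\subseteq\B(K,3D)$.

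Fix $x$ and put $O=W^\dagger p_xW$. Let $I$ be the set of reset qubits in the support of $O$, so $|I|\le2^{d+D}$. The adjoint of the reset sends $O$ to $O'=\bra{0}_IO\ket0_I\otimes 1_I$, and $\Phi^*(p_x)$ is the partial expectation of $WO'W^\dagger$ in $\omega_J$. The support of $O'$ is located in $\B(x,d+D)\setminus\B(K,d+D)$. Hence $\Phi^*(p_x)$ is supported on $\B(x,d+2D)\setminus\B(K,d)$. By Lemma~\ref{lem:pure}(ii), it remains to prove that $\av{\Phi^*(p_x)}_\psi\le C\eta$.

With $Q=\ketbra0_I$, \eqref{eq:cs} gives $O'\le QOQ+(1-Q)\le2O+3(1-Q)$. Setting $q_i=W\ketbra1_iW^\dagger$, we get
\[
WO'W^\dagger\le2p_x+3\sum_{i\in I}q_i .
\]
We evaluate this in $\psi\otimes\omega_J$, where $p_x$ has expectation zero. Fix $i\in I$. Let $S$ be the ball of radius $D$ around the location of $i$, and let $P$ be as in Lemma~\ref{lem:pure}. Since $\B(S,d)\subseteq\B(K,4D)$, we have $\av{1-P}_\omega\le C\eta$. Lemma~\ref{lem:pure}(i) and $q_i\ket\omega=0$ now give
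\[
\av{q_i}_{\psi\otimes\omega_J}=\av{\bar q_i}_\omega\le\av{Pq_iP}_\omega+\av{1-P}_\omega
=\|q_i(1-P)\ket\omega\|^2+\av{1-P}_\omega\le C\eta.\qedhere
\]
\end{proof}

\subsection{Gluing along a graph of large girth}
Let $H$ be a graph of degree at most $\Delta$, where $\Delta\ge2$. Let $f:V\to V(H)$ send adjacent vertices to equal or adjacent vertices. For a vertex $v$ of $H$ define the \emph{slab}
\[
L_v(r)=\{x\in V:\dist_H(v,f(x))\le r\}.
\]
It may help to keep in mind the case $G=H$, in which slabs are balls.

\begin{thm}[Gluing]\label{thm:glue}
Suppose $H$ has girth at least $42D$. Let $m=\Delta^{20D}$ and $A\subseteq V$. Given, for each vertex $v$ of $H$, a $(D,\eta)$-preparation $W_v$ of
\begin{equation}\label{eq:piece}
\B(A,4D(m+1))\cap L_v(9D),
\end{equation}
we can efficiently construct a $((2m+1)D,C\eta)$-preparation of $A$.
\end{thm}

We run each $W_v$ on its own qubits, and write $(v,x)$ for its output qubit at $x$. At any moment some set $F$ of edges of $H$ has been glued. The following definition records which copy of $x$ the vertex $v$ is currently attached to.

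\begin{dfn}[View]
For $x\in L_v(10D)$, follow the unique shortest path from $v$ to $f(x)$ for as long as its edges lie in $F$. Let $o$ be the last vertex reached, and set $\iota_{F,v}(x)=(o,x)$. The injective map $\iota_{F,v}$ is the \emph{view} from $v$. For $y\in L_v(9D)$, let $p_y^{F,v}$ be the operator $p_y$ placed on the qubits $\iota_{F,v}(\B(y,d))$.
\end{dfn}

When $F$ is empty, $v$ sees its own copy. When $F$ contains all edges, every view selects the qubits $(f(x),x)$.

\begin{lem}\label{lem:view}
\begin{enumerate}
\item[(i)] If the images of $\iota_{F,v}$ and $\iota_{F,w}$ share a qubit, then the two views agree wherever both are defined.
\item[(ii)] Let $F'=F\cup\{e\}$, let $u$ be an endpoint of $e$, and let $y\in L_v(9D)\setminus L_u(d)$. Then $p_y^{F',v}=p_y^{F,w}$ for some $w$ with $y\in L_w(9D)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let the shared qubit be $(o,x)$. By the girth assumption, the ball of radius $20D$ around $f(x)$ induces a tree, and it contains the balls of radius $10D$ around $v$ and $w$. Consider the components that the edges of $F$ form in this tree. The first coordinate of $\iota_{F,v}(x')$ is the vertex nearest to $f(x')$ in the component of $v$, and likewise for $w$. Both components contain $o$, so they are the same.

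(ii) The set $f(\B(y,d))$ is connected, avoids $u$, and lies in the ball of radius $10D$ around $v$, which is a tree. So either none of the shortest paths from $v$ to this set uses $e$, or all of them do. If all of them do, and all edges before $e$ lie in $F$, take $w$ to be the endpoint of $e$ farther from $v$. In the remaining cases take $w=v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glue}]
Let $A_j=\B(A,4D(m-j))$ for $0\le j\le m$. For the current state and the current $F$, put
\[
\err(y)=\max_{v:\,y\in L_v(9D)}\av{p_y^{F,v}} .
\]
At the start $F$ is empty and $\err\le\eta$ on $A_0$.

\emph{Gluing one edge.} Fix an endpoint $u=u_e$ of each edge $e$, and let $K=A_0\cap L_u(d)$. The circuit $W_u$ is a preparation of $\B(K,4D)$, so Lemma~\ref{lem:repair} gives a channel $\Phi$ acting within $L_u(4D)$. To glue $e$, replace $F$ by $F'=F\cup\{e\}$ and apply $\Phi$ to the qubits selected by the \emph{new} view $\iota_{F',u}$. We claim that the new errors satisfy
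\begin{align}
\err'(y)&\le\err(y)&&\text{if }y\notin L_u(5D),\label{eq:far}\\
\err'(y)&\le C\eta+2\sum_{z\in\B(y,4D)}\err(z)&&\text{if }y\in L_u(5D)\text{ and }\B(y,4D)\subseteq A_0.\label{eq:near}
\end{align}
In \eqref{eq:far} the channel touches no qubit located in $\B(y,d)$, and Lemma~\ref{lem:view}(ii) applies. For \eqref{eq:near}, take any $v$ with $y\in L_v(9D)$. There are two cases.
\begin{itemize}
\item The images of $\iota_{F',v}$ and $\iota_{F',u}$ share a qubit. Then $p_y^{F',v}=p_y^{F',u}$ by Lemma~\ref{lem:view}(i). By \eqref{eq:repair}, its expectation after $\Phi$ is at most $C\eta+2\sum_z\av{p_z^{F',u}}$, evaluated before $\Phi$, where $z$ ranges over $\B(y,4D)\setminus K$. Each such $z$ lies in $A_0$, and hence in $L_u(9D)\setminus L_u(d)$. Its term is at most $\err(z)$ by Lemma~\ref{lem:view}(ii).
\item The images are disjoint. Then $\Phi$ does not touch the view from $v$. Also $\iota_{F',v}=\iota_{F,v}$. Otherwise, for some $x$, the path defining $\iota_{F',v}(x)$ would traverse $e$ and so visit $u$, which gives $\iota_{F',v}(x)=\iota_{F',u}(x)$. So the expectation is at most $\err(y)$.
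\end{itemize}

\emph{Gluing all edges.} For a given $e$, at most $\Delta^{18D+2}\le m$ edges $e'$, including $e$, have $\dist_H(u_e,u_{e'})\le18D$. So we can greedily color the edges with $m$ colors such that the slabs $L_{u_e}(9D)$ of one color are disjoint. In round $j$ we glue the edges of color $j$.

By \eqref{eq:far}, gluing $e$ can increase errors only in $L_{u_e}(5D)$, and the bound \eqref{eq:near} involves only errors in $L_{u_e}(9D)$. Edges of one color therefore do not interfere. If $\err\le\eta_{j-1}$ on $A_{j-1}$ before round $j$, then $\err\le C(\eta+\eta_{j-1})$ on $A_j$ after it. After $m$ rounds, $\err\le C\eta$ on $A_m=A$. All edges are now glued, so we declare the qubits $(f(x),x)$ to be the output.

The circuits $W_v$ and the ancilla preparations of all repairs run in parallel in the first $D$ layers. Each round adds $2D$ layers.
\end{proof}

\subsection{The lattice directions}
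For the factor $\Z^k$ we use the covering argument of \cite{LL}, with repairs in place of replacements. Let $\pi:V\to\Z^k$ change each coordinate by at most $1$ along an edge, and let $\lambda=(8k+12)D$. For $0\le i\le k$, let $K_i$ be the set of $x$ such that every coordinate of $\pi(x)$ has distance more than $5D$ from $i\lambda+(k+1)\lambda\Z$. The set $K_i$ splits into \emph{boxes}. These are preimages of cubes of side less than $(k+1)\lambda$, and they are more than $10D$ apart.

\begin{lem}\label{lem:lattice}
Given a $(D,\eta)$-preparation of $\B(X,4D)$ for every box $X$, we can efficiently construct a $((2k+1)D,C\eta)$-preparation of $V$.
\end{lem}
\begin{proof}
For a box $X$ only the outputs in $\B(X,5D)$ matter, and these sets are disjoint for the boxes of one $K_i$. Running their circuits side by side gives a $(D,\eta)$-preparation of $\B(K_i,4D)$, and hence a repair channel $\Phi_i$ for $K_i$. Run the preparation for $i=0$ and then apply $\Phi_1,\dots,\Phi_k$. With all ancillas prepared at the start, the depth is $D+2kD$.

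Fix $x$. Each of the $k$ coordinates of $\pi(x)$ is closer than $\lambda/2$ to at most one of the $k+1$ progressions. Hence $\B(x,4kD)\subseteq K_i$ for some $i$. We claim that after stage $j\ge i$, every test in $\B(x,4(k-j)D)$ has expectation at most $C\eta$. For $j=i=0$ this holds by construction. For $j=i>0$ the sum in \eqref{eq:repair} is empty. For $j>i$ it follows from \eqref{eq:repair} and the claim for $j-1$. Taking $j=k$ finishes the proof.
\end{proof}

\section{Detailed analysis}
\begin{thm}[Known graph]\label{thm:known}
Fix $d\ge1$, $k,t\ge0$ and $\Delta\ge2$. Define $D_0=d$ and $D_j=(2\Delta^{20D_{j-1}}+1)D_{j-1}$. Let $H_j$ have degree at most $\Delta$ and girth at least $42D_{j-1}$, and let $G$ be given as an $n$-vertex subgraph of $\Z^k\times H_1\times\dots\times H_t$. Let $\ket\psi=U\ket{0^n}$ for an unknown depth-$d$ circuit $U$ on $G$.

An algorithm that makes single-qubit measurements on
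\[
M=O\!\left(\frac{n^2}{\varepsilon^4}\log\frac n\delta\right)
\]
copies of $\ket\psi$ and runs in time $(n/\varepsilon)^{O(1)}\log(2/\delta)$ returns a circuit on $G$ of depth $(2k+1)D_t$ with $O(n)$ ancillas. With probability at least $1-\delta$, its output is within trace distance $\varepsilon$ of $\ket\psi$.
\end{thm}
\begin{proof}
We may replace $H_j$ by the subgraph induced on the projection of $V$, so that it has at most $n$ vertices. Let $\eta=\varepsilon^2/(Cn)$ with $C$ large enough.

\emph{Step 1: reduce to sets of constant size.} Call $A\subseteq V$ \emph{$(j,r)$-thin} if its projections to $\Z^k$ and to $H_{j+1},\dots,H_t$ have diameter at most $r$. Lemma~\ref{lem:lattice} with $D=D_t$ asks for depth-$D_t$ preparations of at most $(k+1)n$ nonempty sets, all $(t,O(1))$-thin.

Suppose we are asked for a depth-$D_j$ preparation of a $(j,r)$-thin set, with $j\ge1$. Apply Theorem~\ref{thm:glue} with $D=D_{j-1}$ and with $f$ the projection to $H_j$. It asks for depth-$D_{j-1}$ preparations of the at most $n$ sets \eqref{eq:piece}, and these are $(j-1,r+8D(m+1))$-thin. After $t$ such steps we are asked for depth-$d$ preparations of polynomially many $(0,O(1))$-thin sets. Each of them has constant size.

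\emph{Step 2: estimate marginals.} For each of these sets $A$, estimate the marginal of $\psi$ on $\B(A,d)$ to trace norm $\eta/3$. If each qubit of each copy is measured in a random Pauli basis, then $2^{O(c)}\eta^{-2}\log(2N/\delta)$ copies give $N$ marginals on $c$ qubits to this accuracy, with failure probability $\delta$. This is Hoeffding's inequality applied to each Pauli coefficient; see also \cite{HKP}. The bound on $M$ follows.

\emph{Step 3: find local circuits.} Search a net of resolution $\eta/C$ over the depth-$d$ circuits on $\B(A,2d)$ for one whose marginal on $\B(A,d)$ is within $2\eta/3$ of the estimate. One exists, because the backward lightcone of $\B(A,d)$ in $U$ produces the true marginal. The net has size $\eta^{-O(1)}$. Any circuit found is a $(d,\eta)$-preparation of $A$.

\emph{Step 4: assemble.} Going back up the recursion gives a $((2k+1)D_t,C\eta)$-preparation of $V$ in polynomial time, and \eqref{eq:global} bounds its error by $\varepsilon$. Deleting everything outside the backward lightcone of the outputs leaves at most $2^{(2k+1)D_t}n$ qubits.
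\end{proof}

\section{Learning without knowing the architecture}\label{sec:unknown}
Now $U$ may couple any pairs of qubits. Let $G$ be its interaction graph, which has degree at most $d$. Balls $\B$ and distances without a subscript refer to $G$, but the algorithm cannot use them.

\begin{dfn}[Tree-like graph]
Given $g$, an edge is \emph{long} if it lies on no cycle of length at most $g$. The graph is \emph{$(g,s)$-tree-like} if deleting all long edges leaves components of at most $s$ vertices.
\end{dfn}
If the cycles of length at most $g$ are vertex-disjoint, the graph is $(g,g)$-tree-like.

\begin{thm}[Unknown graph]\label{thm:unknown}
For every $d$ there is $g=g(d)$ such that the following holds for every fixed $s$. Let $\ket\psi=U\ket{0^n}$ for an unknown depth-$d$ circuit whose unknown interaction graph is $(g,s)$-tree-like. An algorithm that makes single-qubit measurements on copies of $\ket\psi$ and runs in time $(n/\varepsilon)^{O(1)}\log(2/\delta)$ returns, with probability at least $1-\delta$, a constant depth circuit with $O(n)$ ancillas whose output is within trace distance $\varepsilon$ of $\ket\psi$.
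\end{thm}

\begin{cor}[Almost every architecture]\label{cor:random}
Fix $d$, let $n$ be even, and choose the $d$ layers as independent uniform perfect matchings. With probability $1-O(1/n)$, Theorem~\ref{thm:unknown} with $s=g$ applies to every circuit with this architecture.
\end{cor}
\begin{proof}
Two distinct cycles of length at most $g$ that share a vertex span $v\le2g$ vertices and at least $v+1$ edges. Any $j$ given edges are all present with probability at most $(d/(n-2j))^j$. A union bound gives total probability $\sum_{v\le 2g}O(n^v\cdot n^{-v-1})=O(1/n)$.
\end{proof}

We use the constants
\[
b=2^d,\qquad r=2db,\qquad w=(d+1)^{3r},\qquad \ell_*=7^w,\qquad g=30r\ell_*,
\]
and an accuracy parameter $\theta\le1$, which will be $\varepsilon^2/(Cn)$. Note that $r\ge4d$.

\subsection{Learning a set of tests}
Let $\tau=\theta^{b+1}$. For every set $S$ of at most $b$ qubits, obtain a density matrix $\hat\rho_S$ with $\|\hat\rho_S-\psi_S\|_1\le\tau$. As in Step 2 above, this takes $O(\tau^{-2}\log(n/\delta))$ copies and fails with probability at most $\delta$. We assume that it succeeds. No further measurements are made.

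Let $\cS$ be the family of nonempty sets $S$ of size at most $b$ such that $\|\hat\rho_S-\hat\rho_X\otimes\hat\rho_{S\setminus X}\|_1>3\tau$ for every nonempty $X\subsetneq S$. It contains all singletons. For $S\in\cS$, let $h_S$ be the projector onto the eigenvectors of $\hat\rho_S$ with eigenvalue below $\theta$. Let $\Gamma$ be the graph that joins two qubits when some $S\in\cS$ contains both. The algorithm knows $\cS$, the $h_S$ and $\Gamma$.

\begin{lem}\label{lem:tests}
Every $S\in\cS$ has diameter at most $r$ in $G$, so $\Gamma$ has bounded degree. Moreover,
\begin{equation}\label{eq:equiv}
h_S\le C\theta+2\sum_{x\in\B(S,d)}p_x,\qquad\quad p_x\le C\theta+2\sum_{S\in\cS,\ S\subseteq\B(x,d)}h_S .
\end{equation}
\end{lem}
\begin{proof}
If $S$ splits into two parts at distance more than $2d$, then $\psi_S$ is a product, so $S\notin\cS$. Members of $\cS$ therefore have diameter at most $2d(b-1)$. The first inequality follows from Lemma~\ref{lem:pure}(ii), because $\av{h_S}_\psi\le2^b\theta+\tau$.

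For the second, start with $\Lambda_x$ and repeatedly split any part that is not in $\cS$, at a cost of $3\tau$ each time. We reach a partition of $\Lambda_x$ into sets $S_i\in\cS$ with $\|\psi_{\Lambda_x}-\bigotimes_i\hat\rho_{S_i}\|_1\le3b\tau$. The projector $Q=\bigotimes_i(1-h_{S_i})$ satisfies $\theta^bQ\le\bigotimes_i\hat\rho_{S_i}$. Taking traces over $\Lambda_x$ and using $\av{p_x}_\psi=0$,
\[
\|Qp_xQ\|\le\Tr(p_xQ)\le\theta^{-b}\cdot3b\tau=3b\theta .
\]
Now apply \eqref{eq:cs} and $1-Q\le\sum_ih_{S_i}$.
\end{proof}

The graph $\Gamma$ may miss edges of $G$, so $U$ need not be local on $\Gamma$. For this reason we cannot simply run the algorithm of Section~\ref{sec:alg} on $\Gamma$.

\subsection{Twists and cuts}
A \emph{twist} is a family $c=(c_S)_{S\in\cS}$ of functions $c_S:S\to\F^j$. It defines tests on $2^j$ copies of the system, whose qubits we label by $V\times\F^j$. Namely, for $a\in\F^j$, the test $h^c_{S,a}$ is $h_S$ placed on the qubits
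\[
\{(x,a+c_S(x)):x\in S\}.
\]
The zero twist gives the original tests on each copy separately. We call $c$ \emph{flat} on $X\subseteq V$ if there is $\phi:X\to\F^j$ such that $c_S+\phi$ is constant on $S$ for every $S\in\cS$ with $S\subseteq X$.

\begin{dfn}[Cut]\label{def:cut}
Let $z\in V$, let $1\le\ell\le\ell_*$, and let $c$ be a twist with values in $\F$. Put $Y=\B_\Gamma(z,\ell)$ and
\[
E^c=\sum_{S\cap Y\ne\emptyset}\ \sum_{a\in\F}h^c_{S,a},
\]
and define $E^0$ in the same way from the zero twist. The triple $(z,\ell,c)$ is a \emph{$\kappa$-cut} if:
\begin{enumerate}
\item $c_S=0$ unless $S\subseteq Y$;
\item $c$ is flat on $\B_\Gamma(z,5\ell)$;
\item there are channels $\Phi,\Psi$ on the qubits $Y\times\F$ with $\Phi^*(E^0)\le\kappa(\theta+E^c)$ and $\Psi^*(E^c)\le\kappa(\theta+E^0)$.
\end{enumerate}
\end{dfn}
These conditions involve only known operators on constantly many qubits. We next show that every long edge is accounted for by cuts.

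Let $e$ be a long edge. A closed walk of length at most $g$ uses $e$ an even number of times, since the edges it uses an odd number of times decompose into cycles of length at most $g$. For $\dist(x,y)\le g/3$, let $\chi_e(x,y)\in\F$ indicate whether a shortest path from $x$ to $y$ uses $e$. It follows that $\chi_e$ is well defined, and that $\chi_e(x,y)+\chi_e(y,z)=\chi_e(x,z)$ whenever all three terms are defined. Define a twist by $c^e_S(x)=\chi_e(\min S,x)$. It is flat on every set of diameter at most $g/3$: take $\phi=\chi_e(x_0,\cdot)$ for any $x_0$ in the set.

\begin{lem}\label{lem:cuts}
There is $\kappa=\kappa(d)\ge1$ with the following property. For every long edge $e$ with endpoint $u$, the twist $c^e$ is the sum of the twists of a set of $\kappa$-cuts with centers in $N=\B(u,3r)$.
\end{lem}
\begin{proof}
\emph{A local unitary removes the twist.} Let $U^0=U\otimes U$ act on $V\times\F$. Let $U^e$ be the same circuit, except that each gate on $e=uu'$ acts on $(u,a),(u',a+1)$ in place of $(u,a),(u',a)$. Set $T=U^0(U^e)^\dagger$. Corresponding layers of the two circuits differ only over $e$. By induction on the layers, $T$ acts over $\B(u,d+1)\subseteq\B(u,r)$. The tests $p^0_{x,a}$ and $p^e_{x,a}$ of the two circuits satisfy $T^\dagger p^0_{x,a}T=p^e_{x,a}$.

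Over a set $X$ of diameter at most $g/3$, the qubits split into two \emph{sheets} $\{(x,a+\chi_e(x_0,x)):x\in X\}$, $a\in\F$. The splitting does not depend on $x_0\in X$. The gates of $U^e$ over $X$ are those of $U$ within $X$, copied on each sheet. So $p^e_{x,a}$ and $h^{c^e}_{S,a}$ are copies of $p_x$ and $h_S$ on sheets. Each inequality in \eqref{eq:equiv} involves a set of diameter at most $2r$, so it also holds for these copies.

For $S\subseteq\B(u,2r)$, apply the first inequality in \eqref{eq:equiv}, conjugate, and apply the second. This gives
\begin{equation}\label{eq:T}
T^\dagger h^0_{S,a}T\le C\theta+C\sum_{S'\subseteq N,\,a'}h^{c^e}_{S',a'},\qquad
Th^{c^e}_{S,a}T^\dagger\le C\theta+C\sum_{S'\subseteq N,\,a'}h^{0}_{S',a'} .
\end{equation}
Every other $S\in\cS$ avoids $\B(u,r)$. For such $S$ we have $c^e_S=0$, and $T$ does not act over $S$.

\emph{Splitting according to $\Gamma$.} The set $N$ may be scattered in $\Gamma$, but $|N|\le w$. Start with $\ell=1$ and with every point of $N$ as a center. While two centers are within $\Gamma$-distance $6\ell$, delete one of them and multiply $\ell$ by $7$. We end with $\ell\le\ell_*$ and centers $z_i$ that are more than $6\ell$ apart in $\Gamma$, such that the balls $Y_i=\B_\Gamma(z_i,\ell)$ cover $N$. No $S\in\cS$ meets two of these balls, so each $S\in\cS$ contained in $N$ lies in exactly one.

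Let $c^i$ equal $c^e$ on the sets $S\subseteq Y_i$ and vanish on all others. Then $c^e=\sum_ic^i$, and $(z_i,\ell,c^i)$ satisfies condition 1. The ball $\B_\Gamma(z_i,5\ell)$ misses the other $Y_j$, so $c^i$ and $c^e$ agree on the sets it contains. Its diameter in $G$ is at most $10\ell r\le g/3$. This proves condition 2.

\emph{The channels.} Define $\Phi$ on $Y_i\times\F$ as follows. Adjoin ancillas that stand in for the qubits $(N\setminus Y_i)\times\F$, prepared in the corresponding marginal of $U^e\ket0$. Apply $T$, and discard the ancillas.

Let $S$ meet $Y_i$. Then $S$ avoids $N\setminus Y_i$, and $\Phi^*(h^0_{S,a})$ is the partial expectation of $T^\dagger h^0_{S,a}T$ over the ancillas. If $S\not\subseteq\B(u,2r)$, it equals $h^{c^i}_{S,a}$. Otherwise use \eqref{eq:T}. A term with $S'\subseteq Y_i$ is a term of $E^{c^i}$. Any other term acts only on the ancillas, where its expectation is at most $C\theta$ by \eqref{eq:equiv} on its sheet. Summing over $S$ and $a$ gives $\Phi^*(E^0)\le C(\theta+E^{c^i})$. The channel $\Psi$ is built in the same way from $T^\dagger$ and $U^0\ket0$.
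\end{proof}

\subsection{Reconstruction from all cuts}
\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
\emph{Step 1: list the cuts.} For each center $z$, only $O(1)$ triples satisfy conditions 1 and 2 of Definition~\ref{def:cut}. For each of them, search a net of channels of resolution $\theta/C$ for a pair satisfying condition 3 with $2\kappa$, and keep the triple if a pair is found. This takes polynomial time and keeps every $\kappa$-cut.

Number the cuts that are kept as $(z_j,\ell_j,c^j)$ for $1\le j\le\nu$, where $\nu=O(n)$. Write $\Phi_j,\Psi_j$ for their channels, $Y_j=\B_\Gamma(z_j,\ell_j)$ and $Y_j^+=\B_\Gamma(z_j,\ell_j+1)$. We choose the numbering so that $\ell_1\ge\ell_2\ge\cdots$, and so that the list falls into $m=O(1)$ consecutive \emph{batches} within which the sets $Y_j^+$ are disjoint. A greedy coloring for each value of $\ell$ achieves this.

\emph{Step 2: stack the twists.} \emph{Level $j$} consists of the qubits $V\times\F^j$ and the tests of the twist $(c^1,\dots,c^j)$. Level $0$ is the original system. The last bit $\beta$ of the label divides level $j$ into two halves, and we identify the qubits of level $j-1$ with the half $\beta=0$. The upper levels are exponentially large, but the algorithm will handle only $O(n)$ of their qubits.

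For $i<j$, the twist $c^i$ is flat on $Y_j^+$. Indeed, if $Y_i$ misses $Y_j^+$, we can take $\phi_i=0$. Otherwise $Y_j^+\subseteq\B_\Gamma(z_i,\ell_i+2\ell_j+2)\subseteq\B_\Gamma(z_i,5\ell_i)$, and condition 2 supplies $\phi_i$. With $\phi=(\phi_1,\dots,\phi_{j-1})$, the level-$j$ qubits over $Y_j^+$ are partitioned into \emph{blocks}
\[
\{(x,a+\phi(x),\beta):x\in Y_j^+,\ \beta\in\F\},\qquad a\in\F^{j-1}.
\]
Each block is a copy of $Y_j^+\times\F$. The definition of flatness gives the following description.
\begin{itemize}
\item[($*$)] The level-$j$ tests whose set $S$ meets $Y_j$ are the terms of $E^{c^j}$ on the blocks. The level-$(j-1)$ tests whose set meets $Y_j$, placed on the two halves, are the terms of $E^0$ on the blocks. For every other $S$, the level-$j$ tests are the level-$(j-1)$ tests placed on the two halves.
\end{itemize}

\emph{Step 3: the top level has a good state.} We claim that some state on level $\nu$ gives every test expectation at most $C\theta$. Only its existence will be used. On level $0$ take $\psi$. Given a state on level $j-1$, put a copy of it on each half of level $j$, and apply $\Psi_j$ on every block.

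Let $\err(S)$ be the largest expectation of a test with set $S$. By ($*$) and condition 3, this step leaves $\err(S)$ unchanged unless $S$ meets $Y_j$. In that case the new value is at most $C(\theta+\max_{S'}\err(S'))$, where $S'$ ranges over the sets meeting $Y_j$. No set meets two of the $Y_j$ in one batch. So a whole batch takes the largest error from $\eta$ to at most $C(\theta+\eta)$. There are $O(1)$ batches, and the claim follows.

\emph{Step 4: select the needed tests.} All tests of level $0$ are \emph{needed}. Given the needed tests of level $j-1$, call a block of cut $j$ \emph{active} if it contains one whose set meets $Y_j$. The needed tests of level $j$ are the terms of $E^{c^j}$ on the active blocks, together with the needed tests of level $j-1$ whose sets miss $Y_j$.

A qubit is needed if a needed test is placed on it, even if that test is the zero operator. A needed qubit remains needed at higher levels. Since $\cS$ contains the singletons, all qubits over $Y_j$ in an active block are needed. With $R=5m\ell_*$, we claim that
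\begin{equation}\label{eq:label}
(x,a)\text{ is needed and }a_i=1\quad\Longrightarrow\quad\dist_\Gamma(x,z_i)\le R .
\end{equation}
To see this, let $(x,a)$ be first needed at level $j\ge1$. It shares a block with a qubit $(x',a')$ that is needed at level $j-1$. The sets $Y^+$ in a batch are disjoint, so $(x',a')$ was needed before the batch of $j$ began. We have $\dist_\Gamma(x,x')\le4\ell_*$. The labels $a,a'$ can differ only in coordinates $i$ for which $Y_i$ meets $Y_j^+$, and for these $\dist_\Gamma(x,z_i)\le5\ell_*$. So the bound grows by at most $5\ell_*$ per batch, which proves \eqref{eq:label}.

By \eqref{eq:label}, only $O(1)$ qubits are needed over each $x$. All needed qubits and tests can therefore be listed in polynomial time.

\emph{Step 5: the needed tests fall apart.} Join two qubits of level $\nu$ if they belong to a common needed test. We claim that the resulting connected components have constant size.

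For a long edge $e$, let $I_e$ index the cuts given by Lemma~\ref{lem:cuts}, and set $\pi_e(a)=\sum_{i\in I_e}a_i\in\F$. If $(x,a)$ and $(y,a')$ belong to one test with set $S$, then
\[
\pi_e(a)+\pi_e(a')=c^e_S(x)+c^e_S(y)=\chi_e(x,y).
\]
Now let $(x,a)$ and $(y,a')$ lie in one component, with $x\neq y$. Concatenating shortest paths along a chain of tests gives a walk in $G$ from $x$ to $y$ that uses each long edge $e$ with parity $\pi_e(a)+\pi_e(a')$. The edges used an odd number of times contain a path from $x$ to $y$. Every long edge on this path has $\pi_e(a)=1$ or $\pi_e(a')=1$. By \eqref{eq:label} and Lemma~\ref{lem:cuts}, it lies inside $\B(x,R')$ or inside $\B(y,R')$, where $R'=rR+3r+1$.

The long edges cut the path into pieces of at most $s$ vertices. Consider the piece after the last long edge inside $\B(x,R')$, or the first piece if there is no such edge. It meets both balls. Hence $\dist(x,y)\le2R'+s$. Since $O(1)$ qubits are needed over each vertex, the claim follows.

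\emph{Step 6: build the circuit.} On each component, diagonalize the sum of its needed tests and prepare a ground state, using a circuit of constant size. By Step 3 the ground energy is at most $C\theta$. So every needed test of level $\nu$ has expectation at most $C\theta$ in this product state. Then, for $j=\nu,\dots,1$, apply $\Phi_j$ on each active block of cut $j$. The output is the set of level-$0$ qubits.

Each channel acts on $O(1)$ qubits, so it has a unitary implementation of constant size. There are $O(n)$ active blocks in total, and those of one batch are disjoint. The circuit therefore has constant depth and $O(n)$ qubits.

By ($*$) and condition 3, a needed test of level $j-1$ whose set meets $Y_j$ has expectation at most $2\kappa(\theta+\av{E^{c^j}})$ after $\Phi_j$. Here $E^{c^j}$ is evaluated on the block of that test before $\Phi_j$, and all of its terms are needed tests of level $j$. The other needed tests are untouched. As in Step 3, each batch takes the largest expectation of a needed test from $\eta$ to at most $C(\theta+\eta)$.

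So the output satisfies $\av{h_S}\le C\theta$ for all $S\in\cS$, and \eqref{eq:equiv} gives $\av{p_x}\le C\theta$ for all $x$. Choosing $\theta=\varepsilon^2/(Cn)$ and applying \eqref{eq:global} completes the proof.
\end{proof}

\section{Testing quantum circuit complexity}
\begin{thm}\label{thm:test}
Fix the setting of Theorem~\ref{thm:known} or Theorem~\ref{thm:unknown}, and let $D$ and $\alpha n$ bound the depth and the number of qubits of the circuit learned there. Suppose a pure state $\ket\psi$ satisfies one of the following.
\begin{itemize}
\item \textbf{Low complexity.} It satisfies the hypothesis of that theorem.
\item \textbf{High complexity.} Its trace distance from the output of every depth-$D$ circuit on at most $\alpha n$ qubits exceeds $\varepsilon$.
\end{itemize}
A quantum algorithm that runs in time $(n/\varepsilon)^{O(1)}\log(2/\delta)$ on copies of $\ket\psi$ identifies the case with probability at least $1-\delta$.
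\end{thm}
\begin{proof}
Run the learner with accuracy $\varepsilon^2/2$ and failure probability $\delta/2$. Answer ``high'' if it exceeds its time bound or does not return a circuit within the bounds $D$ and $\alpha n$. Otherwise let $\sigma$ be the output of the returned circuit, and estimate $\bra\psi\sigma\ket\psi$ to within $\varepsilon^2/5$ by $O(\varepsilon^{-4}\log(2/\delta))$ swap tests. In the first case this overlap is at least $1-\varepsilon^2/2$ whenever the learner succeeds. In the second it is below $1-\varepsilon^2$. Answer ``low'' exactly when the estimate exceeds $1-3\varepsilon^2/4$.
\end{proof}

\begin{thebibliography}{CPTT23}
\small
\bibitem[AG\v S12]{AGS} G.~Arzhantseva, E.~Guentner and J.~\v Spakula. Coarse non-amenability and coarse embeddings. \emph{Geom.\ Funct.\ Anal.} 22, 2012.
\bibitem[AHS26]{AHS} S.~Arunachalam, Q.~Huang and M.~Sinha. Learning random quantum circuits and the emergence of pseudorandomness. arXiv:2609.39821.
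\bibitem[BL06]{BL} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26, 2006.
\bibitem[CMS26]{CMS} M.~C.~Caro, N.~McHugh and S.~Strelchuk. Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165.
\bibitem[CPTT23]{CPTT} R.~Chen, A.~Poulin, R.~Tao and A.~Tserunyan. Tree-like graphings, wallings, and median graphings of equivalence relations. Preprint, 2023.
\bibitem[Has13]{Has} M.~B.~Hastings. Classifying quantum phases with the Kirby torus trick. \emph{Phys.\ Rev.\ B} 88, 2013.
\bibitem[Hu+26]{Hu} F.~Hu, C.~Kokail, M.~Kornja\v ca, P.~L.~S.~Lopes, W.~Gong, S.-T.~Wang, X.~Gao and S.~Ostermann. Learning and generating mixed states prepared by shallow channel circuits. arXiv:2604.01197.
\bibitem[HKP20]{HKP} H.-Y.~Huang, R.~Kueng and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 2020.
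\bibitem[HLB+24]{HLB} H.-Y.~Huang, Y.~Liu, M.~Broughton, I.~Kim, A.~Anshu, Z.~Landau and J.~R.~McClean. Learning shallow quantum circuits. STOC 2024. arXiv:2401.10095.
\bibitem[KKR24]{KKR} H.-S.~Kim, I.~H.~Kim and D.~Ranard. Learning state preparation circuits for quantum phases of matter. arXiv:2410.23544.
\bibitem[KW26]{KW} S.~Kordonowy and J.~Watkins. Proper learning of shallow all-to-all quantum circuits. arXiv:2608.20162.
\bibitem[LL24]{LL} Z.~Landau and Y.~Liu. Learning quantum states prepared by shallow circuits in polynomial time. arXiv:2410.23618.
\bibitem[LPS88]{LPS} A.~Lubotzky, R.~Phillips and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica} 8, 1988.
\bibitem[RF24]{RF} C.~Rouz\'e and D.~Stilck Fran\c ca. Learning quantum many-body systems from a few copies. \emph{Quantum} 8, 2024.
\bibitem[TZ14]{TZ} J.-P.~Tillich and G.~Z\'emor. Quantum LDPC codes with positive rate and minimum distance proportional to the square root of the blocklength. \emph{IEEE Trans.\ Inf.\ Theory} 60, 2014.
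\bibitem[YW23]{YW} N.~Yu and T.-C.~Wei. Learning marginals suffices! arXiv:2303.08938.
\end{thebibliography}
\end{document}
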